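# Sample Complexity for Distributionally Robust Learning of Mixtures under χ²-divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the $\varepsilon^{-2}$ sample complexity of χ²-distributionally robust classification can be lowered when both the learner and the benchmark may randomize. The benchmark is the best mixture of hypotheses from a class of VC dimension $d$. Fix the radius and the confidence, and assume that the benchmark's robust risk is bounded away from $0$ and $1/2$. For each $d$ we construct a class on which every learner needs $\Omega(\varepsilon^{-2+1/(d+1)})$ samples. An improper learner attains this order on every class, with constants depending on $d$.

More generally, we determine the exponent of each VC class with at least three members from the metric entropy of its convex hull. It is $1$ for finite classes and at least $3/2$ for infinite ones. The exponent returns to $2$ if the benchmark's risk may approach $0$ or $1/2$. For decision stumps it also rises from $3/2$ to $2$ if the learner must output a mixture.

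**Keywords:** distributional robustness, sample complexity, lower bounds, randomized classifiers, χ²-divergence

## 1. Introduction

A classifier is often used on a population whose subgroups occur in different proportions than they did in training. Distributionally robust learning guards against this by scoring a predictor on the least favorable reweighting of the training distribution.

Let $\mathcal X$ be the instance space and $\mathcal Y=\{+1,-1\}$. A *randomized predictor* $f:\mathcal X\to[-1,1]$ answers $+1$ at $x$ with probability $(1+f(x))/2$. Its robust risk is

$$R(f;P):=\sup_{Q\in\mathcal U(P)}\mathbb E_Q\Big[\frac{1-yf(x)}2\Big],\qquad \mathcal U(P):=\{Q\ll P: D_2(Q\|P)\le\rho\},\tag{1}$$

where $D_2(Q\|P)=\frac12\int(\frac{dQ}{dP}-1)^2dP$. Minimizing (1) over a class, with the empirical distribution in place of $P$, is called Distributionally Robust Empirical Risk Minimization (DRERM).

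Zhou and Liu (2023) studied $\pm1$-valued predictors that compete with the best member of a class $\mathcal H$ of VC dimension $d$. They proved an upper bound of $\tilde O_\rho(d/\varepsilon^4)$ samples and, for small $\rho$, a lower bound of $\Omega(d/\varepsilon^2)$. Aigner-Horev et al. (2026) showed that the answer is $(1+\rho)d/\varepsilon^2$ up to logarithms.

For such predictors, however, the robust risk is a monotone function of the ordinary error (Hu et al., 2018). The most accurate hypothesis is therefore already the most robust. Mixing hypotheses changes this, as Zhai et al. (2021) observed for conditional value at risk. For example, take three equally likely points on a line, labeled $+,-,+$, and let $\rho\ge1$. Every decision stump has robust risk $1$, while a mixture of three stumps has robust risk $1/3$. This suggests the following question.

> *How many samples are needed to match the robust risk of the best mixture of hypotheses?*

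The VC dimension turns out to enter the exponent of $1/\varepsilon$. At fixed radius and confidence, our contributions are as follows.

- When the optimal risk is bounded away from $0$ and $1/2$, the worst-case sample complexity over classes of VC dimension $d$ has order $\varepsilon^{-2+1/(d+1)}$. The lower bound holds for all learners. Under the same assumption we find the exponent of every VC class with at least three members.
- Order $\varepsilon^{-2}$ samples are needed if either bound on the optimal risk is dropped, or if the output must be $\pm1$-valued. For decision stumps they are also needed by every learner that outputs a mixture, including DRERM over mixtures.

Definitions are in §2, and the results are in §3 and §4. We outline the arguments in §5, prove the main lower bound in §6, and compare with earlier work in §7. The appendices contain the other proofs.

## 2. Problem Setup

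We take $\mathcal X$ countable to avoid questions of measurability. Throughout, $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ has at least three members and finite VC dimension $d$. In particular, some two hypotheses agree at one point and differ at another.

**Definition 1 (Mixture Benchmark)** *Let $\mathcal K$ be the pointwise closure of the convex hull of $\mathcal H$, and set $\mathrm{OPT}(P):=\min_{f\in\mathcal K}R(f;P)$.*

The set $\mathcal K$ is compact and $R(\cdot\,;P)$ is continuous on it, so the minimum exists. By the minimax theorem, $\mathrm{OPT}(P)=\sup_{Q\in\mathcal U(P)}\inf_{h\in\mathcal H}Q(h(x)\ne y)$. The benchmark is thus the error of a hypothesis chosen after the worst shift has been revealed.

**Definition 2 (Sample Complexity)** *A learning rule, which may use internal randomness, succeeds on $P$ if its output satisfies $R(f;P)\le\mathrm{OPT}(P)+\varepsilon$ with probability at least $1-\delta$. Let*

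$$\mathcal P_\alpha:=\{P:\ \alpha\le\mathrm{OPT}(P)\le 1/2-\alpha\}.$$

*We write $\mathcal M_\alpha(\varepsilon,\delta;\mathcal H,\rho)$ for the least number $m$ of i.i.d. examples with which some rule succeeds on every $P\in\mathcal P_\alpha$. A rule is proper if its output always lies in $\mathcal K$.*

**Definition 3 (Entropy of Mixtures)** *Let $\mathcal E(u)$ be the maximum, over probability measures $\mu$ on $\mathcal X$, of the logarithm of the $u$-covering number of $\mathcal K$ in $L^2(\mu)$. Set*

$$p(\mathcal H):=\limsup_{u\to0}\frac{\log(1+\mathcal E(u))}{\log(1/u)}.$$

It is known (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.6.9) that

$$\mathcal E(u)\le C_d\,u^{-2d/(d+1)}\qquad(0<u\le1).\tag{2}$$

We fix $\alpha\in(0,1/8]$ and $\rho_0>0$, and work in the range

$$0<\rho\le\rho_0,\qquad 0<\delta\le1/8,\qquad 0<\varepsilon\le c\sqrt\rho,\tag{3}$$

with $c$ small enough. The constants $c,C$, and those implicit in $\asymp$, may depend on $\alpha$, $\rho_0$, $d$ and the parameters of any assumed entropy bound. They do not depend on $\varepsilon$, $\delta$ or $\rho$.

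## 3. Interior Case

This section concerns $\mathcal P_\alpha$. It is convenient to work with the margin $M_f(x,y):=yf(x)$. Put

$$G(f):=1-2R(f;P)=\inf_{Q\in\mathcal U(P)}\mathbb E_QM_f,\qquad \lambda:=\sqrt{2\rho},\qquad\kappa:=\sqrt{1+2\rho}.$$

Expectations, $L^2$ norms and standard deviations without a subscript refer to $P$.

**Proposition 4 (Duality Formulation)** *For every randomized predictor $f$,*

$$G(f)=\sup_{s\in\mathbb R}\{s-\kappa\|(s-M_f)_+\|\}\ \ge\ V(f):=\sup_{s\in\mathbb R}\{s-\kappa\|s-M_f\|\}=\mathbb EM_f-\lambda\,\mathrm{sd}(M_f).\tag{4}$$

The first equality is the duality of Shapiro (2017, §3.2), written for margins. The last follows by maximizing at $s=\mathbb EM_f+\mathrm{sd}(M_f)/\lambda$. The relation between χ²-robustness and variance penalties is developed by Duchi and Namkoong (2019).

**Theorem 5** *Suppose that $\mathcal E(u)\le Au^{-p}$ for all $u\le1$, where $0<p<2$. In the range (3),*

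$$\mathcal M_\alpha(\varepsilon,\delta;\mathcal H,\rho)\le\frac{C}{\varepsilon\sqrt\rho}\left(\Big(\frac{\sqrt\rho}{\varepsilon}\Big)^{p/2}+\log\frac1\delta\right).\tag{5}$$

Theorem 5 is proved in §A.1.

**Theorem 6** *In the range (3), the bound*

$$\mathcal M_\alpha(\varepsilon,\delta;\mathcal H,\rho)\ge\frac{c}{\varepsilon\sqrt\rho}\left(\Big(\frac{\sqrt\rho}{\varepsilon}\Big)^{p/2}+\log\frac1\delta\right)\tag{6}$$

*holds in each of the following cases:*

1. *The assumption of Theorem 5 holds, and $\mathcal E(u)\ge u^{-p}/A$ for all $u\le1/A$.*
2. *$\mathcal H$ is infinite and $p=1$.*
3. *$p=0$.*

*It holds even if the learner is promised that $\mathrm{OPT}(P)=v$, for any given $v\in[\alpha,1/2-\alpha]$.*

**Corollary 7** *(i) In the range (3), for every $d\ge1$, the largest value of $\mathcal M_\alpha$ over domains and classes of VC dimension $d$ is of order*

$$\rho^{-\frac1{2d+2}}\;\varepsilon^{-2+\frac1{d+1}}+\frac{\log(1/\delta)}{\varepsilon\sqrt\rho}.$$

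*A single class attains this order throughout the range.*

*(ii) For every VC class with at least three members, and fixed $\rho>0$ and $\delta\le1/8$,*

$$\limsup_{\varepsilon\to0}\frac{\log\mathcal M_\alpha(\varepsilon,\delta;\mathcal H,\rho)}{\log(1/\varepsilon)}=1+\frac{p(\mathcal H)}2 .$$

*This exponent is $1$ if $\mathcal H$ is finite, and lies in $[\frac32,\,2-\frac1{d+1}]$ otherwise.*

Both results are proved in §6.

**Remark 8** *At $\varepsilon\asymp\sqrt\rho$ the bounds have the classical order $\varepsilon^{-2}\log(1/\delta)$. At finer accuracies they are smaller. Zhou and Liu (2023, Remark 10) suggested that a very large radius might make learning easier by weakening the benchmark. On $\mathcal P_\alpha$, every fixed positive radius lowers the exponent, although our benchmark is stronger than theirs.*

## 4. Restricted Learners and Boundary Cases

We next show that Theorem 5 needs both an improper learner and a randomized output.

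**Theorem 9** *The following hold in the range (3).*

*(i) Suppose that on some four ordered points, $\mathcal H$ realizes exactly the sign patterns with at most one sign change. Then a proper rule that succeeds on $\mathcal P_\alpha$ needs $m\ge c\rho\log(1/\delta)/\varepsilon^2$.*

*(ii) A rule with $\pm1$-valued outputs needs $m\ge c\log(1/\delta)/\varepsilon^2$ on $\mathcal P_\alpha$, even to compete only with $\inf_{h\in\mathcal H}R(h;P)$.*

**Remark 10** *Decision stumps on the rational line satisfy the condition in (i). They form a union of two classes of VC dimension $1$, so (2) and the splitting argument in Lemma 14 give $\mathcal E(u)\le C/u$. At fixed $\rho$ and $\delta$, their sample complexity on $\mathcal P_\alpha$ is therefore of order $\varepsilon^{-3/2}$, while proper rules need order $\varepsilon^{-2}$. For stumps on four points, the two exponents are $1$ and $2$.*

Neither end of the interval defining $\mathcal P_\alpha$ can be removed.

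**Theorem 11** *In the range (3), a rule that succeeds whenever $\mathrm{OPT}(P)=0$ needs $m\ge c\rho\log(1/\delta)/\varepsilon^2$. A rule that succeeds whenever $1/2-C\varepsilon\le\mathrm{OPT}(P)\le1/2$ needs $m\ge c\log(1/\delta)/\varepsilon^2$.*

Theorems 9 and 11 are proved in Appendix B. The next statement, proved in §A.2, shows that the exponent $2$ in Theorems 9(i) and 11 is exact.

**Proposition 12** *For fixed $\rho$, $d$ and $\delta$, and every $P$, DRERM over $\mathcal K$ has excess risk $O(\log^{3/2}m/\sqrt m)$ with probability at least $1-\delta$.*

## 5. Proof overviews

**Lower bound in interior case.** An improper learner might beat the benchmark without identifying it. We therefore need distributions on which a prescribed mixture $g$ is optimal among all predictors.

We choose the worst-case test distribution $Q$ first. It has one noiseless atom and fair random labels elsewhere, so it fixes a floor for the risk of every predictor. We then solve for a training distribution $P_g$ under which $Q$ is the worst shift for $g$. Rotating $Q$ along the boundary of the χ²-ball shows that every $\varepsilon$-optimal predictor is within distance of order $(\varepsilon/\sqrt\rho)^{1/2}$ of $g$. Fano's inequality finishes the argument.

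**Upper bound in interior case.** The standard deviation in (4) makes $V$ curved, which suggests a fast rate. There are two obstacles. First, $V$ may be smaller than $G$. In that case, scaling up and clipping the optimal mixture gains at least the square root of the discrepancy, up to a constant. Second, $V$ is flat along translations and dilations of the margin. A long segment of this kind through the optimum lets a linear combination of two mixtures predict the label almost perfectly. Each obstacle thus yields an improper predictor that beats the benchmark by a detectable amount. If neither occurs, localization gives the fast rate.

## 6. Lower Bound in Interior Case

Call a family of predictors *anchored* if all its members take the same value $y_0\in\{\pm1\}$ at some point $x_0$.

**Proposition 13** *There is a constant $C_*$ with the following property. Let $g_1,\dots,g_N\in\mathcal K$, with $N\ge2$, be anchored. Suppose that for some $\mu$,*

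$$C_*(\varepsilon/\sqrt\rho)^{1/2}\le\|g_i-g_j\|_\mu\le T\qquad(i\ne j).$$

*For any $v\in[\alpha,1/2-\alpha]$, a rule that succeeds whenever $\mathrm{OPT}(P)=v$ needs*

$$m\ge c\,\frac{\log N+\log(1/\delta)}{\rho T^2}.$$

**Proof** Put $\gamma=1-2v\in[2\alpha,1-2\alpha]$. Let $Q$ draw $(x_0,y_0)$ with probability $\gamma$, and otherwise draw $x\sim\mu$ with an independent fair label. Then

$$\mathbb E_QM_f=\gamma\,y_0f(x_0)\le\gamma\quad\text{for every }f.\tag{7}$$

For $g$ in the family and $s>1$, define

$$\Phi_g(s):=\mathbb E_Q\frac{(M_g-\gamma)^2}{(s-\gamma)(s-M_g)}.$$

The atom contributes $\gamma(1-\gamma)^2/((s-\gamma)(s-1))$, and the whole expectation is at most $1/((s-\gamma)(s-1))$. Hence $\Phi_g(s)\asymp1/(s(s-1))$. Since $\Phi_g$ is continuous and strictly decreasing, there is a unique $s_g$ with $\Phi_g(s_g)=2\rho$. As $\rho\le\rho_0$,

$$s_g-1\asymp s_g\asymp\rho^{-1/2}.\tag{8}$$

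Define $P_g$ by

$$\frac{dP_g}{dQ}:=\frac{s_g-\gamma}{(1+2\rho)(s_g-M_g)}.\tag{9}$$

This is a probability distribution, because $\mathbb E_QM_g=\gamma$ and

$$\frac{s-\gamma}{s-M}=1+\frac{M-\gamma}{s-\gamma}+\frac{(M-\gamma)^2}{(s-\gamma)(s-M)}.$$

By (8), the density (9) is bounded above and below by positive constants.

**Claim 1.** $\mathrm{OPT}(P_g)=v$.

Work under $P=P_g$, and let $w=dQ/dP_g$. Then $\mathbb Ew^2=\mathbb E_Qw=1+2\rho$, so $Q\in\mathcal U(P_g)$. By (7), $G(f)\le\gamma$ for every $f$.

The function $w$ is affine and decreasing in $M_g$, with mean $1$ and variance $\lambda^2$. Therefore $w=1-\lambda e$, where $e=(M_g-\mathbb EM_g)/\sigma$ and $\sigma=\mathrm{sd}(M_g)$. It follows that $G(g)\ge V(g)=\mathbb E[wM_g]=\gamma$, which proves the claim.

**Claim 2.** If any randomized predictor $f$ has $R(f;P_g)\le v+\varepsilon$, then $\|f-g\|_\mu\le C(\varepsilon/\sqrt\rho)^{1/2}$.

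Write $M_f=bM_g+b_0+U$, with $U$ orthogonal to $1$ and $M_g$ in $L^2(P_g)$. Then $\|U\|\le1$. Also $\sigma^2\ge c\,\mathrm{Var}_Q(M_g)\ge c\gamma(1-\gamma)^2$. Since $|b|\le1/\sigma$ and $|b_0|\le1+|b|$, we get $\|U\|_\infty\le C$.

Choose a constant $\tau\in(0,1/2]$ so small that $\lambda\tau\|U\|_\infty\le\inf w$. Set

$$\vartheta=\sqrt{1-\tau^2\|U\|^2},\qquad w'=1-\lambda(\vartheta e+\tau U).$$

Then $w'=(1-\vartheta)+\vartheta w-\lambda\tau U\ge0$, and $w'$ has mean $1$ and variance $\lambda^2$. So it is the density of an admissible shift. Using $1-\vartheta\le\tau^2\|U\|^2$ and $|\mathbb E[eM_f]|\le1$, we obtain

$$\begin{aligned}\gamma-2\varepsilon\le\mathbb E[w'M_f]&=\mathbb E_QM_f+\lambda(1-\vartheta)\mathbb E[eM_f]-\lambda\tau\|U\|^2\\&\le\gamma\,y_0f(x_0)-\tfrac12\lambda\tau\|U\|^2 .\end{aligned}$$

Thus $0\le1-y_0f(x_0)\le2\varepsilon/\gamma$ and $\|U\|^2\le C\varepsilon/\lambda$. Since $w$ is bounded,

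$$\gamma\big(y_0f(x_0)-b-b_0\big)^2+(1-\gamma)\big(\|f-bg\|_\mu^2+b_0^2\big)=\mathbb E_QU^2\le C\varepsilon/\lambda .$$

Consequently $|b_0|$, $\|f-bg\|_\mu$ and $|1-b|$ are all at most $C\sqrt{\varepsilon/\lambda}$. The claim follows from the triangle inequality.

**Claim 3.** $\mathrm{KL}(P_g\|P_{g'})\le C\rho\|g-g'\|_\mu^2$ for $g,g'$ in the family.

The two margins agree at the atom, so $\mathbb E_Q(M_g-M_{g'})^2\le\|g-g'\|_\mu^2$. For $s$ as in (8), the map $z\mapsto(z-\gamma)^2/(s-z)$ is $(C/s)$-Lipschitz on $[-1,1]$, and its $Q$-mean at $z=M_g$ is at least $c/s$. Moreover, $s\Phi_{g'}(s)$ decreases in $s$. If $s_{g'}\ge s_g$, these facts give

$$\frac{s_{g'}}{s_g}\le\frac{\Phi_{g'}(s_g)}{\Phi_{g'}(s_{g'})}=\frac{\Phi_{g'}(s_g)}{\Phi_g(s_g)}\le1+C\|g-g'\|_\mu .$$

By symmetry, $|\log s_g-\log s_{g'}|\le C\|g-g'\|_\mu$.

In the range (8), the derivatives of $(s-\gamma)/(s-z)$ in $z$ and in $\log s$ are at most $C\sqrt\rho$ in absolute value. The two densities (9) therefore differ by at most $C\sqrt\rho\,(|M_g-M_{g'}|+\|g-g'\|_\mu)$. They are bounded below and $\mathrm{KL}\le2D_2$, so the claim follows.

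Take $C_*$ larger than twice the constant in Claim 2. Rounding the output of a successful rule to the nearest $g_j$ then identifies $i$ under $P_{g_i}$ with probability at least $1-\delta$. Claim 3 and Lemma 19 complete the proof. ■

It remains to find large anchored families.

**Lemma 14** *Let $0<p_1\le p_2$ and $a,A>0$, and suppose that $\mathcal E(u)\le Au^{-p_2}$ for $u\le1$. If $t$ is small enough and $\mathcal E(4t)\ge at^{-p_1}$, then $\mathcal K$ contains an anchored family with $\log N\ge at^{-p_1}/6$ whose pairwise distances in some $L^2(\mu)$ lie in $[t,\,Ct^{p_1/p_2}]$.*

**Proof** Let $\mu$ attain $\mathcal E(4t)$. Fix $x_0$, and let $\mathcal K_\pm$ be the closed convex hulls of $\{h\in\mathcal H:h(x_0)=\pm1\}$, omitting an empty one. Every member of $\mathcal K$ has the form $\theta f_++(1-\theta)f_-$ with $f_\pm\in\mathcal K_\pm$ and $\theta\in[0,1]$.

Take maximal $t$-separated subsets of $\mathcal K_\pm$, of sizes $N_\pm$. Together with a grid of mesh $t$ for $\theta$, they give a $4t$-cover of $\mathcal K$ of size at most $N_+N_-(1+1/t)$. For small $t$, one of the two subsets therefore has logarithmic size at least $at^{-p_1}/3$.

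Now cover $\mathcal K$ by balls of radius $u$, where $Au^{-p_2}=at^{-p_1}/6$. One ball contains at least $\exp(at^{-p_1}/6)$ members of that subset. ■

**Lemma 15** *If $\mathcal H$ is infinite, then for every $n\ge1$ the set $\mathcal K$ contains an anchored family with $\log N\ge n/8$ whose pairwise distances in some $L^2(\mu)$ lie in $[1/n,2/n]$.*

**Proof** We use a familiar Ramsey argument; compare Li et al. (2022). Let $\mathcal H_1$ be an infinite subclass whose members agree at a fixed point $x_0$. Given $\mathcal H_i$, choose a point $x_i$ where its members do not all agree, and a label $y_i$ that infinitely many of them assign to $x_i$. Choose $h_i\in\mathcal H_i$ with $h_i(x_i)=-y_i$, and put $\mathcal H_{i+1}=\{h\in\mathcal H_i:h(x_i)=y_i\}$.

Then $h_j(x_i)=y_i$ for $j>i$. By Ramsey's theorem we may pass to a subsequence on which $y_ih_j(x_i)$ is the same for all $j<i$. Among the points $x_2,x_4,\dots,x_{2n}$, the hypotheses $h_{2i}$ and $h_{2i+1}$ now differ exactly at $x_{2i}$.

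Let $\mu$ be uniform on these points, and put $g_\omega=\frac1n\sum_{i=1}^nh_{2i+\omega_i}$ for $\omega\in\{0,1\}^n$. Vectors at Hamming distance $k$ give predictors at distance $\frac2n\sqrt{k/n}$. Apply Lemma 20. ■

The next lemma shows that (2) is sharp. Entropy lower bounds with this exponent are known for halfspaces (Siegel and Xu, 2024). We give a short finite-field example with VC dimension exactly $d$.

**Lemma 16** *For every $d\ge1$, some class of VC dimension $d$ satisfies $\mathcal E(u)\ge c_d\,u^{-2d/(d+1)}$ for all small $u$.*

**Proof** Let $\mathcal X$ be the disjoint union, over primes $q$, of the blocks $\mathbb F_q^{d-1}\times\mathbb F_q$. For each $q$ and each affine map $\ell:\mathbb F_q^{d-1}\to\mathbb F_q$, let $h_\ell$ equal $+1$ exactly on the graph of $\ell$.

Any $d$ points $(z,0)$ in one block with affinely independent $z$ are shattered. Conversely, a shattered set lies on a single graph. If it had $d+1$ points, one of the vectors $(z,1)$ would be a linear combination of the others. Every graph through the other points would then contain that point too. So the VC dimension is $d$.

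Fix $q$, and let $\mu$ be uniform on its block. In each line $\{z\}\times\mathbb F_q$ choose $\lfloor q/2\rfloor$ disjoint pairs, giving $n\ge q^d/3$ pairs in total. Let $\omega$ assign opposite signs to the two points of each pair, and $0$ to unpaired points. Put $S(\ell)=\sum_z\omega(z,\ell(z))$. The values of a uniformly random $\ell$ are uniform and pairwise independent, so

$$\mathbb E_\ell S=0,\qquad\mathbb E_\ell S^2\le q^{d-1},\qquad\mathbb E_\ell\big[S(\ell)\,\mathbb 1[\ell(z)=j]\big]=\omega(z,j)/q .$$

Consider $F_\omega=q^{-(d-1)/2}\,\mathbb E_\ell[S(\ell)h_\ell]$. Its coefficients sum to zero and have absolute sum at most one, so $F_\omega\in\mathcal K-\mathcal K$. On the block, $F_\omega=2q^{-(d+1)/2}\omega$.

By Lemma 20, there are $e^{n/8}$ such functions at pairwise distances greater than $q^{-(d+1)/2}$. A $u$-cover of $\mathcal K$ of size $N$ gives a $2u$-cover of $\mathcal K-\mathcal K$ of size $N^2$. Hence $\mathcal E(u)\ge q^d/48$ whenever $4u\le q^{-(d+1)/2}$. Choose $q$ by Bertrand's postulate. ■

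**Proof of Theorem 6** Let $t=C_*(\varepsilon/\sqrt\rho)^{1/2}$, which is small by (3). In each case there is an anchored family with $\log N\ge ct^{-p}$ and distances in $[t,Ct]$.

In case 1, use Lemma 14 with $p_1=p_2=p$. In case 2, use Lemma 15 with $n=\lfloor1/t\rfloor$. In case 3, take $h,h'$ that agree at $x_0$ and differ at $x_1$. Let $\mu$ be the point mass at $x_1$, and use the pair $h$ and $h+\frac t2(h'-h)$.

Since $\rho t^2\asymp\varepsilon\sqrt\rho$, Proposition 13 gives (6). ■

**Proof of Corollary 7** Part (i) follows from (2), Lemma 16, and Theorems 5 and 6.

For the upper bound in (ii), apply Theorem 5 with $p\downarrow p(\mathcal H)$. If $p(\mathcal H)=0$, the lower bound is case 3 of Theorem 6. Otherwise choose $0<p_1<p(\mathcal H)<p_2<2$. Lemma 14 applies along a sequence $t\to0$. Taking $\varepsilon=\sqrt\rho\,t^2/C_*^2$ in Proposition 13 shows that the exponent is at least $p_1/2+p_1/p_2$. Now let $p_1,p_2\to p(\mathcal H)$.

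Finally, a finite class has $\mathcal E(u)\le|\mathcal H|\log(3/u)$, so $p(\mathcal H)=0$. An infinite class has $1\le p(\mathcal H)\le2d/(d+1)$ by Lemma 15 and (2). ■

## 7. Discussion

We determined the exponent of the sample complexity of competing with mixtures of a VC class, both when the optimal risk is bounded away from $0$ and $1/2$ and at those two boundaries. We have not optimized the dependence of the constants on $d$, $\alpha$ or $\rho_0$, and we make no computational claims.

**Comparison with Zhou and Liu (2023) and Aigner-Horev et al. (2026).** Their agnostic lower bounds concern $\pm1$-valued outputs, so they do not conflict with Theorem 5. By Theorem 9(ii), restricting attention to $\mathcal P_\alpha$ does not lower their exponent. Allowing randomized outputs lowers it even against the stronger benchmark of mixtures, and Theorem 6 gives the limit of that improvement. The arguments for Theorems 9(ii) and 11 are standard two-point constructions, close to ones in these papers and in Duchi and Namkoong (2021).

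**Comparison with regression and boosting.** The relation between entropy exponents and rates is classical for squared loss (Yang and Barron, 1999). Rates with the VC dimension in the exponent are known for convex surrogate losses over convex hulls (Blanchard et al., 2003). Bousquet and Zhivotovskiy (2021) obtain fast classification rates from the curvature created by a discounted abstention. We use the same principles of localization and testing, and the step of amplifying a positive margin comes from boosting (Schapire et al., 1998).

The robust risk differs from those losses because it is not strongly convex, and Theorem 9(i) shows that minimizing it over the convex hull can be polynomially suboptimal. The new ingredients are the construction (9), the rigidity in Claim 2, and the proof that failures of curvature on $\mathcal P_\alpha$ yield a better improper predictor.

## Appendix A. Proofs of Upper Bound

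### A.1 Upper Bound in Interior Case

Fix $P\in\mathcal P_\alpha$, and let $\gamma=\max_{\mathcal K}G\in[2\alpha,1-2\alpha]$. Let $\mathrm{clip}$ denote truncation to $[-1,1]$, and define

$$\begin{aligned}\mathcal K'&=\{\mathrm{clip}(f/s):f\in\mathcal K,\ \alpha\le s\le1\},\\ \mathcal K_B&=\{\mathrm{clip}(bf+b'f'):f,f'\in\mathcal K,\ |b|+|b'|\le B\}.\end{aligned}$$

Let $f^*$ maximize $V$ on $\mathcal K$. Put $V^*=V(f^*)$, $V'=\max_{\mathcal K'}V$, and $\xi(f)=V^*-V(f)$.

**Lemma 17** *We have $V^*\le\gamma\le V'$ and $\gamma-V^*\le C_1(V'-\gamma)^2$, where $C_1=(1+2\rho_0)/(4\alpha^3)$.*

**Proof** The inequality $V^*\le\gamma$ follows from (4). Choose $f\in\mathcal K$ and $s$ with $\gamma=s-\kappa a$, where $a=\|(s-M_f)_+\|$. Then $s\ge\gamma\ge2\alpha$. If $s\ge1$, the positive part is inactive, so $V'\ge V^*=\gamma$ and we are done.

If $s<1$, put $f'=\mathrm{clip}(f/s)\in\mathcal K'$. Since $0\le1-M_{f'}\le(s-M_f)_+/s$, (4) gives $V'\ge1-\kappa a/s=\gamma/s$. Hence $V'-\gamma\ge2\alpha(1-s)$.

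On the other hand, $\|s-M_f\|^2\le a^2+(1-s)^2$. The identity $\kappa a+(1-s)=1-\gamma$ gives $\max\{a,1-s\}\ge\alpha/\kappa$. Therefore

$$\gamma-V(f)\le\kappa\Big(\sqrt{a^2+(1-s)^2}-a\Big)\le\frac{\kappa^2(1-s)^2}{\alpha}.$$

Combining the two estimates proves the lemma. ■

Put $\beta=\alpha/\kappa$ and $\sigma_0=\alpha\beta/2$. Consider the condition

$$\|1-M_f\|>\beta\quad\text{for all }f\in\mathcal K_B.\tag{10}$$

Clipping cannot increase $|1-M_f|$, so (10) implies the same inequality for the unclipped combinations.

**Lemma 18** *Assume (10) with $B\ge2/\alpha^2$. Every $f\in\mathcal K'$ with $\mathbb EM_f\ge\alpha/2$ has $\mathrm{sd}(M_f)\ge\sigma_0$. If also $V^*\ge\alpha$, then*

$$\|f-f^*\|\le C_2\Big(\sqrt{\xi(f)/\lambda}+1/B\Big)\quad\text{for all }f\in\mathcal K,$$

*where $C_2$ does not depend on $B$.*

**Proof** Let $f=\mathrm{clip}(g/s)\in\mathcal K'$ and $a=\mathbb EM_f\in[\alpha/2,1]$. Then $\mathrm{clip}(f/a)=\mathrm{clip}(g/(sa))\in\mathcal K_B$. So $\beta<\|1-M_f/a\|=\mathrm{sd}(M_f)/a$, which proves the first statement.

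For the second, write $M^*=M_{f^*}$. Since $\mathbb EM^*\ge V^*\ge\alpha$, we have $\sigma:=\mathrm{sd}(M^*)\ge\sigma_0$. Put $e=(M^*-\mathbb EM^*)/\sigma$. The derivative of $V$ at $M^*$ is the linear functional $T(M)=\mathbb E[(1-\lambda e)M]$. It satisfies $T(1)=1$ and $T(M^*)=V^*$. Optimality on the convex set $\mathcal K$ gives $T(M_f)\le V^*$ for $f\in\mathcal K$.

Decompose $M_f=bM^*+b_0+U$, with $U$ orthogonal to $1$ and $M^*$. Then $|b|\le1/\sigma_0$, and

$$\xi(f)=\big[(1-b)V^*-b_0\big]+\lambda\big[\mathrm{sd}(M_f)-b\sigma\big].$$

The first bracket equals $V^*-T(M_f)$, which is nonnegative. The second is at least $\|U\|^2/2$, because $\mathrm{sd}(M_f)^2=b^2\sigma^2+\|U\|^2\le1$. Hence

$$\|U\|^2\le2\xi(f)/\lambda,\qquad|1-b|\le(\xi(f)+|b_0|)/\alpha .$$

If $|b_0|\ge(1+1/\sigma_0)/B$, then (10) applies to $(f-bf^*)/b_0$, whose margin is $1+U/b_0$. This gives $|b_0|\le\|U\|/\beta$. In every case, therefore, $|b_0|\le\|U\|/\beta+C/B$.

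Finally, $\|f-f^*\|\le|1-b|+|b_0|+\|U\|$. Since $\xi(f)$ and $\lambda$ are bounded, $\xi(f)\le C\sqrt{\xi(f)/\lambda}$, and the lemma follows. ■

**Proof of Theorem 5** Set

$$r=\sqrt{\frac\varepsilon\lambda},\quad B=\frac{4C_2}r,\quad\eta=\sqrt{\frac{\varepsilon}{128C_1}},\quad L=r^{-p}+\log\frac1\delta,\quad m=\Big\lceil\frac{C_0L}{\lambda\varepsilon}\Big\rceil .$$

The constant $C_0$ is large and is chosen last. By (3), we may assume that $B\ge2/\alpha^2$, $r\le\sigma_0/2$, $\eta\le1/(2C_1)$ and $\varepsilon\le\alpha$.

Let $P_m$ be the empirical distribution, and let $V_m$ be $V$ computed under $P_m$. Write $\bar V=\max\{V,\alpha\}$ and $\bar V_m=\max\{V_m,\alpha\}$. The rule is as follows.

1. If some $f\in\mathcal K_B$ has $\|1-M_f\|_{P_m}^2\le2\beta^2$, return it.
2. Otherwise, let $\hat f$ and $\hat f'$ maximize $V_m$ on $\mathcal K$ and $\mathcal K'$, respectively. If $\bar V_m(\hat f')\ge\bar V_m(\hat f)+6\eta$, return $\hat f'$.
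3. Otherwise, return $\hat f$.

Let $Z(f)=(\mathbb E_{P_m}-\mathbb E)(M_f,M_f^2)\in\mathbb R^2$. With probability at least $1-\delta$,

$$\sup_{\mathcal K_B}|Z|\le C\,\frac{B+\sqrt{\log(1/\delta)}}{\sqrt m}\le\frac C{\sqrt{C_0}},\qquad\sup_{\mathcal K'}|Z|\le C\sqrt{\frac{\log(1/\delta)}m}\le C\sqrt{\frac{\lambda\varepsilon}{C_0}},\tag{11}$$

$$\sup_{f\in\mathcal K,\ \|f-f^*\|\le r}|Z(f)-Z(f^*)|\le C\Big(r\sqrt{\frac Lm}+\frac Lm\Big)\le\frac{C\varepsilon}{\sqrt{C_0}}.\tag{12}$$

Indeed, $\mathcal K$ has Rademacher complexity at most $C/\sqrt m$ by Dudley's bound. Symmetrization, contraction and McDiarmid's inequality then give (11). Lemma 21, applied to each coordinate, gives (12). We work on this event.

**Output at step 1.** By (11), the empirical and true values of $\|1-M_f\|^2$ differ by at most $\beta^2$ on $\mathcal K_B$. A predictor returned here therefore has $G(f)\ge1-2\kappa\beta=1-2\alpha\ge\gamma$. If none is returned, (10) holds, and we assume this from now on.

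**Output at step 2.** We first check that $|\bar V_m-\bar V|\le\eta$ on $\mathcal K'$. If $\mathbb EM_f<\alpha/2$, both functions equal $\alpha$ by (11). Otherwise $\mathrm{sd}(M_f)\ge\sigma_0$ by Lemma 18, so $|V_m(f)-V(f)|\le C|Z(f)|\le\eta$.

Put $\Delta=V'-\gamma\ge0$. If the test in step 2 passes, then $V'-V^*\ge4\eta$. Lemma 17 gives $\Delta+C_1\Delta^2\ge4\eta$, and hence $\Delta\ge2\eta$. Thus $\bar V(\hat f')\ge V'-2\eta\ge\gamma>\alpha$, so $G(\hat f')\ge\gamma$.

**Output at step 3.** If the test fails, then $\Delta\le V'-\max\{V^*,\alpha\}\le8\eta$. Lemma 17 gives

$$V^*\ge\gamma-\varepsilon/2\ge\alpha,\tag{13}$$

so the second part of Lemma 18 applies.

Write $V(f)=\Psi(z(f))$, where $z(f)=\mathbb E(M_f,M_f^2)$ and $\Psi(z)=z_1-\lambda\sqrt{z_2-z_1^2}$. The first and second derivatives of $\Psi$ are bounded on the convex set $\{z_1^2+\sigma_0^2/8\le z_2\le2\}$. If $f\in\mathcal K$ and $\|f-f^*\|\le r$, then $\mathrm{sd}(M_f)\ge\sigma_0/2$. So $z(f)$, and its perturbations of the size in (11), lie in that set. Therefore

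$$|(V_m-V)(f)-(V_m-V)(f^*)|\le C\big(|Z(f)-Z(f^*)|+r|Z(f^*)|\big)\le\frac{C\varepsilon}{\sqrt{C_0}}.$$

If such an $f$ also has $V_m(f)\ge V_m(f^*)$, then $\xi(f)\le C\varepsilon/\sqrt{C_0}$. For large $C_0$ this gives $\xi(f)\le\varepsilon/2$ and, by Lemma 18, $\|f-f^*\|\le r/2$.

The function $V_m$ is concave, so $V_m\ge V_m(f^*)$ on the segment from $f^*$ to $\hat f$. No point of this segment can then be at distance exactly $r$ from $f^*$. Hence $\|\hat f-f^*\|<r$ and $\xi(\hat f)\le\varepsilon/2$. With (13), we obtain $G(\hat f)\ge V(\hat f)\ge\gamma-\varepsilon$.

In all three cases the excess robust risk is at most $\varepsilon$, and $m$ has the order stated in (5). ■

### A.2 Proof of Proposition 12

For any distribution, the first supremum in (4) is attained in $[-1,\frac{\kappa+1}{\kappa-1}]$. Indeed, the objective equals $-1$ at $s=-1$ and is smaller outside this interval. For $s$ in the interval and $f\in\mathcal K$, the functions $s-M_f$ are bounded and have Rademacher complexity $O(m^{-1/2})$ on every sample. Lemma 22 gives, uniformly,

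$$\|(s-M_f)_+\|\le\|(s-M_f)_+\|_{P_m}+O(\log^{3/2}m/\sqrt m).$$

Bernstein's inequality gives the reverse comparison for one pair $(f,s)$ that is optimal under $P$. Comparing the empirical optimum with that pair in (4) proves the bound. ■

## Appendix B. Proofs of Remaining Lower Bounds

For a $\pm1$-valued predictor, reweighting the set where it errs and the complement of that set shows the following. If it errs on a set of mass $a\le1/2$, its robust risk is at least

$$\varphi(a):=\min\{1,\ a+\lambda\sqrt{a(1-a)}\}.$$

By (4), equality holds if it errs nowhere else.

**Proof of Theorem 9** (i) Name the four points $x_1,x_0,x_2,x_3$, in order. Let $P_0$ be uniform on $(x_1,+1),(x_2,-1),(x_3,+1)$. Every hypothesis errs on one of these, so $\mathbb E_{P_0}M_f\le1/3$ for all $f\in\mathcal K$.

Put $\theta=49\varepsilon^2/\rho\le1/4$. For $y_0=\pm1$, let $P_{y_0}$ draw $(x_0,y_0)$ with probability $\theta$, and otherwise draw from $P_0$. The uniform mixture of the patterns

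$$(+,+,+,+),\qquad(+,y_0,-,-),\qquad(-,-,-,+)$$

has margin $1/3$ on the whole support. Also, $\mathbb E_{P_{y_0}}M_f\le1/2$ on $\mathcal K$. Hence $\mathrm{OPT}(P_{y_0})\in[1/4,1/3]$, and $P_{y_0}\in\mathcal P_\alpha$.

Raising the mass of $(x_0,y_0)$ to $\theta'=\max\{\theta,7\varepsilon\}$ costs divergence $(\theta'-\theta)^2/(2\theta(1-\theta))\le\rho$. So any $f\in\mathcal K$ with $y_0f(x_0)\le0$ has robust risk at least $1/3+\theta'/6>1/3+\varepsilon$.

With probability $(1-\theta)^m\ge e^{-2\theta m}$ the sample misses $x_0$, and then the law of the output does not depend on $y_0$. For one of the two labels, the failure probability is thus at least $e^{-2\theta m}/2$. This forces $m\ge\rho\log(1/(2\delta))/(98\varepsilon^2)$.

(ii) Choose $a$ with $\varphi(a)=1/3$, so that $c\le a\le1/3$. Take two hypotheses that both give $x_0$ the label $y_0$ and differ at $x_1$. Let $P_\pm$ put mass $a+2\varepsilon$ on $(x_1,\pm1)$, mass $a$ on $(x_1,\mp1)$, and the rest on $(x_0,y_0)$.

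The better hypothesis has robust risk $1/3$. The loss of any $f$ is at least half the loss of its sign, so $\mathrm{OPT}(P_\pm)\in[1/6,1/3]$. A $\pm1$-valued predictor with the minority label at $x_1$ has robust risk at least $\varphi(a+2\varepsilon)\ge1/3+2\varepsilon$. A successful rule therefore distinguishes $P_+$ from $P_-$. Their KL divergences are at most $C\varepsilon^2$, and Lemma 19 applies. ■

**Proof of Theorem 11** For the first statement, repeat the proof of Theorem 9(i). Let $P_0$ be a point mass on an example that two hypotheses both label correctly, and let $x_0$ be a point where they differ. Now $\mathrm{OPT}=0$, and every $f$ with $y_0f(x_0)\le0$ has robust risk at least $\theta'/2>\varepsilon$.

For the second, put all the mass on a point $x$ where $\mathcal H$ takes both values, and let $\mathbb Ey=\theta$. Define $\Gamma(\theta)=\theta-\lambda\sqrt{1-\theta^2}$. It vanishes at $\theta_*=\lambda/\kappa$, and its derivative lies in $[1,C]$ between $\theta_-=\theta_*-5\varepsilon\ge0$ and $\theta_+=\theta_*+5\varepsilon$.

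For these values, $G(f)=f(x)\Gamma(\theta)$ when $f(x)\ge0$, and $G(f)\le0$ otherwise. Both optimal risks thus lie in $[1/2-C\varepsilon,1/2]$. Success at $\theta_+$ requires $f(x)\ge3/5$, while success at $\theta_-$ requires $f(x)\le2/5$. The KL divergences are at most $C\varepsilon^2$, so Lemma 19 applies again. ■

## Appendix C. Auxiliary Lemmas

The first lemma combines Fano's inequality with the Bretagnolle–Huber inequality; see Tsybakov (2009, Chapter 2).

**Lemma 19** *Suppose that $N\ge2$ distributions have pairwise KL divergences at most $K$, and that a test using $m$ samples identifies each with probability at least $1-\delta$. Then $mK\ge(1-\delta)\log N-\log2$ and $mK\ge\log(1/(4\delta))$. In particular, if $\delta\le1/8$, then $mK\ge c(\log N+\log(1/\delta))$.*

The next lemma is the Varshamov–Gilbert bound. It follows from greedy selection and Hoeffding's inequality.

**Lemma 20** *The cube $\{0,1\}^n$ contains at least $e^{n/8}$ vectors at pairwise Hamming distance at least $n/4$.*

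The following combines the maximal inequality of van der Vaart and Wellner (2011, Theorem 2.1) with Talagrand's concentration inequality in the form of Bousquet (2002).

**Lemma 21** *Let $\mathcal F$ be a class of functions bounded by $2$ in absolute value. Suppose that its logarithmic $u$-covering numbers in every $L^2(\mu)$ are at most $Au^{-p}$, where $0<p<2$, and that $\|F\|\le2r\le1$ on $\mathcal F$. With probability at least $1-\delta$,*

$$\sup_{F\in\mathcal F}|(\mathbb E_{P_m}-\mathbb E)F|\le C_{A,p}\Big(r\sqrt{L/m}+L/m\Big),\qquad L=r^{-p}+\log(1/\delta).$$

The last lemma is Theorem 1 of Srebro et al. (2010) for the smooth loss $z\mapsto z_+^2$, after taking square roots.

**Lemma 22** *Let $\mathcal F$ be a class of functions bounded by $b$, whose Rademacher complexity on every sample of size $m$ is at most $r_m$. With probability at least $1-\delta$, every $F\in\mathcal F$ satisfies*

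$$\|F_+\|\le\|F_+\|_{P_m}+C\Big(r_m\log^{3/2}m+b\sqrt{\log(1/\delta)/m}\Big).$$
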